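# AVERAGE COST MARKOV CONTROL PROCESSES WITH WEIGHTED NORMS: LIMITS OF DISCOUNT OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

*Abstract*. Under weighted-norm ergodicity hypotheses, Gordienko and Hernández-Lerma obtained an average cost optimal policy as a statewise accumulation point of $\beta$-discount optimal policies as $\beta\uparrow1$. We study how far this can be improved. Under their hypotheses we determine exactly how relative values can depend on $\beta$ near 1, and how large the average cost loss of discount optimal policies can be. We then show that, at the price of one extra action, any closed correspondence with nonempty values in a compact action space gives the optimal actions, for all $\beta>x$, of a model with states $x\in[-1,1]$, $C^\infty$ costs and positive $C^\infty$ transition densities. In one such model, with three actions, no pointwise cluster point of the discount optimal policies is Lebesgue measurable. In contrast, for finitely many actions, analytic costs and positive analytic densities on a compact interval, the optimal actions at each state change only a bounded number of times.

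2020 *Mathematics Subject Classification*: 93E20, 90C40.

*Key words and phrases*: Markov control processes, average cost, vanishing discount, weighted norms, sensitive optimality, subanalytic sets.

**1. Introduction.** The vanishing discount approach obtains *average cost* (AC) optimal policies from $\beta$-discount optimal policies $f_\beta$ by letting $\beta\uparrow1$. The meaning of this limit depends on the state space. In a finite model one can take $f_\beta$ eventually constant [2]. With denumerably many states and compact action sets, a diagonal argument gives a convergent sequence $f_{\beta_n}$ (cf. [18]). On Borel spaces one selects an accumulation point separately at each state [8, 17]. This is the form of Corollary 7.1 of Gordienko and Hernández-Lerma [9], although their hypotheses make all stationary policies geometrically ergodic at a common rate. One might expect such hypotheses to give more.

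For the costs they do. We prove that the relative values have a $\beta$-derivative of bounded variation up to $\beta=1$. We also prove that the AC loss of $f_\beta$, for which the usual estimate is $O(1-\beta)$ (cf. [5]), has a majorant that is integrable against $(1-\beta)^{-2}d\beta$. Both statements are best possible.

For the policies they do not. In smooth models satisfying all the hypotheses of [9], the optimal actions can be prescribed as functions of the state and the discount factor (Theorem 2.7). In particular, it can happen that every sequence $f_{\beta_n}$ with $\beta_n\uparrow1$ diverges almost everywhere, and that no cluster point in the product topology is measurable. So the statewise selection in [9] cannot be avoided. For finitely many actions and positive densities on a compact interval, this behaviour disappears if the data are analytic (Theorem 2.8).

The closest earlier results concern denumerable state spaces. There, under ergodicity conditions, limit points of discount optimal policies are nearly optimal in Blackwell's sense [6, 15], but they need not be Blackwell optimal [12]. Theorem 2.4(c) extends the first fact to statewise accumulation points on Borel spaces (see [11] for the relation to bias optimality), and Corollary 7.2 is a strong form of the second. Lehrer, Solan and Solan [14] characterized the value functions of finite models. Boldrin and Montrucchio [3] realized a given smooth map as the optimal policy of a deterministic problem for one small discount factor, whereas here a single model has to serve all discount factors.

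Section 2 states the results, and Sections 3–6 prove them. Section 7 derives the counterexamples. Section 8 lists the facts on subanalytic sets that we use.

**2. The control model and main results.** Let $(X,A,Q,c)$ be a Markov control model as in [9]. The spaces $X$ and $A$ are Borel, the action sets $A(x)$ are nonempty, and $\mathbb K:=\{(x,a):a\in A(x)\}$ is Borel. Let $\Delta_0$ be the class of deterministic stationary policies. We write
$$Qu(x,a):=\int u(y)\,Q(dy\mid x,a),\qquad \nu(u):=\int u\,d\nu,$$
and a subscript $f\in\Delta_0$ means that $a=f(x)$. Given a measurable $v\ge1$, let $\Phi_v$ be the space of measurable $u$ with $\|u\|_v:=\sup|u|/v<\infty$.

The following collects Assumptions 2.2–2.4 of [9].

ASSUMPTION 2.1. (a) Each $A(x)$ is compact, $0\le c(x,a)\le v(x)$, and $c(x,\cdot)$ is lower semicontinuous. The function $Qu(x,\cdot)$ is finite and continuous for $u=v$ and for every bounded measurable $u$.

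(b) Each $Q_f$, $f\in\Delta_0$, is positive Harris-recurrent.

(c) There are a probability measure $\nu$ with $\nu(v)<\infty$, a number $\alpha\in[0,1)$, and measurable functions $0\le h_f\le1$ with $\inf_f\nu(h_f)>0$, such that
$$Q_f(\cdot\mid x)\ge h_f(x)\nu(\cdot),\qquad Q_fv\le \nu(v)h_f+\alpha v\qquad\forall f\in\Delta_0 .$$

By (a), $Qu(x,\cdot)$ is continuous for all $u\in\Phi_v$, because both functions $Q(\|u\|_vv\pm u)(x,\cdot)$ are lower semicontinuous. Every point of $\mathbb K$ lies on the graph of some $f\in\Delta_0$, so (c) gives $Qv\le\alpha v+\nu(v)$. Hence $E_x^\delta v(x_t)$ is bounded by a constant multiple of $v(x)$, uniformly in $t$ and in the policy $\delta$.

Let $J(\delta,x)$ be the long run expected average cost, $V_\beta(\delta,x)$ the $\beta$-discounted cost, and $V_\beta:=\inf_\delta V_\beta(\delta,\cdot)$. By [9, Theorems 2.6 and 4.1], the optimal average cost is a constant $\varrho^*$ attained in $\Delta_0$. Moreover, for $0<\beta<1$ we have $V_\beta\in\Phi_v$ and $V_\beta=\min_a[c+\beta QV_\beta]$, with a minimizer in $\Delta_0$. Put
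$$\phi_\beta:=V_\beta-\nu(V_\beta),\qquad j(\beta):=(1-\beta)\nu(V_\beta),$$
$$D_\beta(x,a):=c(x,a)+\beta Q\phi_\beta(x,a)-\phi_\beta(x)-j(\beta)\ge0. \tag{2.1}$$
The set of *$\beta$-optimal actions* is $A_\beta(x):=\{a\in A(x):D_\beta(x,a)=0\}$. A policy $f\in\Delta_0$ is $\beta$-optimal if and only if $f(x)\in A_\beta(x)$ for all $x$.

Remark 2.2. Suppose that Assumption 2.1(a) holds with constant $v$, and that $Q\ge\gamma\nu$ for a constant $\gamma\in(0,1)$. Then (b) and (c) hold, with $h_f=\gamma$ and $\alpha=1-\gamma$. As in the classical reduction to a discounted problem (cf. [16]), $V_\beta$ differs by a constant from the unique bounded solution of
$$W=\min_a\,[c+\beta(Q-\gamma\nu)W]. \tag{2.2}$$
If in addition $X$ is compact, $A(x)\equiv A$, $c$ is continuous and $Q$ is continuous in total variation, then the remaining hypothesis of [9], its Assumption 2.7, also holds. We call such a model *regular*.

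DEFINITION 2.3. (a) A *limit policy* is an $f^*\in\Delta_0$ such that for each $x$ there are $\beta_n\uparrow1$ and $a_n\in A_{\beta_n}(x)$ with $a_n\to f^*(x)$.

(b) The *loss* at $\beta$ is
$$\ell(\beta):=\sup\{J(f,x)-\varrho^*: x\in X,\ f\in\Delta_0\text{ is }\beta\text{-optimal}\}.$$

(c) $\mathcal D$ is the space of Lipschitz functions $G$ on $[0,1]$ whose derivative has bounded variation, that is, $G''$ is a finite signed measure on $(0,1)$. Its norm is $\|G\|_\infty+\|G'\|_\infty+|G''|(0,1)$.

Corollary 7.1 of [9] provides an AC-optimal limit policy. Our first theorem says what can be added.

THEOREM 2.4. *Suppose that Assumption 2.1 holds. Then:*

(a) *There is a constant $C$ such that, for all $(x,a)\in\mathbb K$, the functions $\beta\mapsto\phi_\beta(x)$ and $\beta\mapsto Q\phi_\beta(x,a)$ extend to members of $\mathcal D$ of norm at most $Cv(x)$. In particular $\|\phi_\beta-\phi_1\|_v\le C(1-\beta)$, and*
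$$\varrho^*+\phi_1=\min_a\,[c+Q\phi_1]. \tag{2.3}$$

(b) *There is a finite measure $m$ on $(0,1)$ such that*
$$\ell(\beta)\le\omega_m(\beta):=\int_{[\beta,1)}(1-s)\,m(ds),\qquad0<\beta<1. \tag{2.4}$$

(c) *Every limit policy $f^*$ attains the minimum in (2.3), so it is canonical, and $\|V_\beta(f^*,\cdot)-V_\beta\|_v\to0$ as $\beta\uparrow1$.*

Note that $\omega_m(\beta)=o(1-\beta)$ and, by Fubini's theorem,
$$\int_0^1\frac{\omega_m(\beta)}{(1-\beta)^2}\,d\beta=\int s\,m(ds)<\infty .$$
The solvability of (2.3) without continuity in $x$ is known under closely related hypotheses [10, 20], and we do not claim it as new.

THEOREM 2.5. (a) *For every $G\in\mathcal D$ there is a regular two-action model with states $y_0,y_1$ such that $V_\beta(y_1)-V_\beta(y_0)=\beta G(\beta)$ for all $\beta\in(0,1)$.*

(b) *For every nonzero finite measure $m$ on $(0,1)$ there is a regular two-action model with $\ell=\omega_m$.*

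Thus, on any interval $[\beta_0,1)$ with $\beta_0>0$, the functions $V_\beta(x)-V_\beta(z)$ that occur under Assumption 2.1 are exactly the restrictions of members of $\mathcal D$. Writing $\varepsilon:=1-\beta$, as we do from now on, the loss can be of order $\varepsilon/\log^2(1/\varepsilon)$, but not of order $\varepsilon/\log(1/\varepsilon)$.

DEFINITION 2.6. A function of real variables and of an action is *smooth* if its derivatives of all orders in the real variables exist and are jointly continuous in all variables. A model is *smooth* if $X=[-1,1]$, the action set is a fixed compact metric space, $Q(ds\mid x,a)=p(s\mid x,a)\,ds$, and $c\ge0$ and $p>0$ are smooth.

Smooth models are regular, with $\nu$ the uniform distribution. By (2.2), $D_\beta(x,a)$ is then jointly continuous. So the set of triples $(\beta,x,a)$ with $a\in A_\beta(x)$ is closed and has nonempty sections. Our main result is a converse.

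THEOREM 2.7. *Let $A$ be a compact metric space. Let $\Gamma$ be a relatively closed subset of $(0,1)\times[-1,1]\times A$ whose sections $\Gamma(\beta,x)$ are all nonempty.*

(a) *There is a smooth model with action set $A\cup\{*\}$, where $*$ is an isolated point, in which*
$$A_\beta(x)=\begin{cases}\Gamma(\beta,x)&\text{if }\beta>x,\\ \Gamma(\beta,x)\cup\{*\}&\text{if }\beta=x,\\ \{*\}&\text{if }\beta<x.\end{cases}$$

(b) *If $A=\{0,1\}$, there is also a smooth model with action set $A$ in which $A_\beta(x)=\Gamma(\beta,x)$ for all $\beta\in(0,1)$ and $x\le-1/2$.*

In (a), the behaviour as $\beta\uparrow1$ is prescribed at every state except $x=1$. For finite action sets, smoothness cannot be strengthened to analyticity.

THEOREM 2.8. *Consider a smooth model with finitely many actions. Suppose that, for each $a$, the functions $c(\cdot,a)$ and $p(\cdot\mid\cdot,a)$ are real-analytic in neighbourhoods of $X$ and $X^2$. Then there is an integer $N$ such that, for every $x$, the set $(0,1)$ is a union of at most $N$ points and intervals on each of which $A_\beta(x)$ is constant.*

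**3. Lemmas on the dependence on the discount factor.** In this section Assumption 2.1 is in force, and $C$ denotes constants that do not depend on $f$, $\beta$ or $x$. We use the residual kernel of Kartashov [13], on which the fixed point method of [20] is also based.

We first remove the dependence of $h_f$ on $f$. Take a countable algebra generating the Borel sets of $X$. Let $h(x,a)$ be the infimum of $Q(B\mid x,a)/\nu(B)$ over its members $B$ with $\nu(B)>0$. Then $h$ is measurable, $h(x,f(x))\ge h_f(x)$, and $Q\ge h\nu$ by the monotone class theorem. Hence
$$\tau:=Q-h\nu\ge0,\qquad \tau v\le\alpha v\quad\text{on }\mathbb K .$$
It follows that the operators $R_f^\beta:=\sum_{t\ge0}\beta^t\tau_f^t$ and their first two $\beta$-derivatives are bounded on $\Phi_v$, uniformly in $f\in\Delta_0$ and $\beta\in[0,1]$.

LEMMA 3.1. *Let $f\in\Delta_0$, $r\in\Phi_v$ and $0\le\beta\le1$. The equations*
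$$\lambda+u=r+\beta Q_fu,\qquad\nu(u)=0 \tag{3.1}$$
*have exactly one solution in $\mathbb R\times\Phi_v$, namely*
$$\lambda=\frac{\nu(R_f^\beta r)}{\nu(R_f^\beta1)},\qquad u=R_f^\beta(r-\lambda). \tag{3.2}$$
*If the first equation in (3.1) holds with $\le$, then so do both equations in (3.2).*

Proof. If $\nu(u)=0$, then $Q_fu=\tau_fu$. Iterating the first relation in (3.1) gives the second in (3.2), and integrating that against $\nu$ gives the first. Conversely, (3.2) implies $\nu(u)=0$ and $u=r-\lambda+\beta\tau_fu$. ∎

Let $j_f(\beta):=\nu(R_f^\beta c_f)/\nu(R_f^\beta1)$. The denominator is at least 1, so there is a constant $K$ with
$$|j_f|,\ |j_f'|,\ |j_f''|\le K\quad\text{on }[0,1],\qquad f\in\Delta_0 .$$
Iterating (3.1) with $\beta=1$ and $r=c_f$ gives $J(f,x)=j_f(1)$. Applying Lemma 3.1 to (2.1) gives, for $0<\beta<1$,
$$j(\beta)=\min_f j_f(\beta),\qquad\phi_\beta(x)=\min_f\,[R_f^\beta c_f(x)-j(\beta)R_f^\beta1(x)]. \tag{3.3}$$
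Every $\beta$-optimal $f$ attains both minima.

The functions $g_f(\beta):=j_f(\beta)-K\beta^2/2$ are concave and uniformly Lipschitz. Therefore so is their minimum
$$g(\beta):=j(\beta)-K\beta^2/2 .$$
We extend $j$ and $g$ continuously to $[0,1]$ and define $m:=-g''$. This is a finite nonnegative measure on $(0,1)$.

LEMMA 3.2. *Let $\Lambda(\beta):=\beta^2/2-g(\beta)$. There is a constant $C_0$ such that, for every $x$, the function $\phi_\beta(x)-C_0v(x)\Lambda(\beta)$ is concave in $\beta$. Its absolute value and its Lipschitz constant are at most $Cv(x)$.*

Proof. Fix $x$ and $f$. Write $b_1(\beta):=R_f^\beta c_f(x)$, $b_2(\beta):=R_f^\beta1(x)$ and $\Psi:=b_1-jb_2$. The absolute value and the Lipschitz constant of $\Psi$ are at most $Cv(x)$. Since $j''=K\,d\beta-m$, we have, in the sense of distributions,
$$\Psi''=(b_1''-jb_2''-2j'b_2'-Kb_2)\,d\beta+b_2\,m\le C_0v(x)(d\beta+m)=C_0v(x)\Lambda''.$$
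So $\Psi-C_0v(x)\Lambda$ is concave. Now take the minimum over $f$ and use (3.3). ∎

**4. Proofs of Theorems 2.4 and 2.5**

*Proof of Theorem 2.4.* (a) The function $\Lambda$ is convex and Lipschitz, so Lemma 3.2 gives the assertion for $\phi_\beta(x)$. Integrating the concave functions of that lemma against $Q(\cdot\mid x,a)$ gives it for $Q\phi_\beta(x,a)$.

Letting $\beta\uparrow1$ in $\min_aD_\beta=0$ yields (2.3) with $j(1)$ in place of $\varrho^*$. By (3.3) and the uniform Lipschitz bound, $j(1)=\inf_fj_f(1)=\varrho^*$.

(b) Let $f$ be $\beta$-optimal. Then $g\le g_f$, with equality at $\beta$. The tangent to the concave function $g_f$ at $\beta$ is therefore a supporting line of $g$, and its slope is at most the left derivative $g'_-(\beta)$. Hence
$$J(f,x)-\varrho^*=g_f(1)-g(1)\le g(\beta)+\varepsilon g'_-(\beta)-g(1)=\int_{[\beta,1)}(1-s)\,m(ds).$$

(c) Define $D_1$ by (2.1) with $\beta=1$. It is nonnegative and lower semicontinuous in $a$. Members of $\mathcal D$ have a left derivative at 1. So $\xi_\beta:=(\phi_\beta-\phi_1)/\varepsilon$ converges pointwise to some $\xi$ as $\beta\uparrow1$, and $|\xi_\beta|\le Cv$.

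Fix $x$. For any $\beta_n\uparrow1$, the continuous functions $Q(\sup_{k\ge n}|\xi_{\beta_k}-\xi|)(x,\cdot)$ decrease to 0. By Dini's theorem they do so uniformly on $A(x)$. Consequently,
$$\frac{D_\beta(x,a)-D_1(x,a)}{\varepsilon}=\beta Q\xi_\beta(x,a)-Q\phi_1(x,a)-\xi_\beta(x)-\frac{j(\beta)-j(1)}{\varepsilon} \tag{4.1}$$
is bounded by $Cv(x)$ and converges, uniformly in $a$, to a continuous function $H(a)$.

Let $a_n\in A_{\beta_n}(x)$ tend to $a=f^*(x)$. At $(\beta_n,a_n)$, the left side of (4.1) equals $-D_1(x,a_n)/(1-\beta_n)\le0$. Its boundedness gives $D_1(x,a)=0$, and its sign gives $H(a)\le0$. At the action $a$ the left side is then $D_\beta(x,a)/\varepsilon\ge0$, so $H(a)=0$.

Thus $f^*$ attains the minimum in (2.3), and $d_\beta(x):=D_\beta(x,f^*(x))$ satisfies
$$0\le d_\beta/\varepsilon\le Cv,\qquad d_\beta/\varepsilon\to0\ \text{ pointwise}.$$
The function $u:=V_\beta(f^*,\cdot)-V_\beta\in\Phi_v$ solves $u=d_\beta+\beta Q_{f^*}u$. Apply Lemma 3.1 to the pair $(\varepsilon\nu(u),\,u-\nu(u))$. By dominated convergence,
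$$0\le\nu(u)\le\nu\big(R^1_{f^*}(d_\beta/\varepsilon)\big)\to0,$$
and $\|u-\nu(u)\|_v\le C\varepsilon$. Hence $\|u\|_v\to0$. ∎

*Proof of Theorem 2.5.* Let $X$ consist of $[0,1]$ and four isolated points $o,o',y_0,y_1$, and let $A=\{0,1\}$. Given $M>0$ and probability measures $\nu,\mu_0,\mu_1$, put $Q:=(\nu+\mu)/2$, where the cost and the kernel $\mu$ are as follows.

| state | action | cost | $\mu$ |
|---|---|---|---|
| $o$ | either | $0$ | $\delta_o$ |
| $o'$ | either | $2M$ | $\delta_o$ |
| $s\in[0,1]$ | $0$ | $Ms$ | $\delta_o$ |
| $s\in[0,1]$ | $1$ | $0$ | $\delta_{o'}$ |
| $y_i$ | either | $0$ | $\mu_i$ |

The model is regular. The solution of (2.2), with $\gamma=1/2$, satisfies
$$W(o)=0,\quad W(o')=2M,\quad W(s)=M\min(s,\beta),\quad W(y_i)=\tfrac\beta2\mu_i(W).$$

(a) Every $G\in\mathcal D$ can be written as
$$G(\beta)=G(0)+\int_{(0,1]}\min(s,\beta)\,\sigma(ds),$$
where $\sigma$ is the finite signed measure with $\sigma((\beta,1])=G'(\beta)$ a.e. Choose $M$ so large that $(2\sigma+G(0)\delta_{o'})/M$ has total variation at most 1. Let $\mu_1$ and $\mu_0$ be its positive and negative parts, completed to probability measures by masses at $o$, and let $\nu=\delta_o$. Then $W(y_1)-W(y_0)=\beta G(\beta)$.

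(b) Take $M:=2m(0,1)$, $\nu:=m/m(0,1)$ and $\mu_0=\mu_1=\delta_o$. For $f\in\Delta_0$, the function $W^f:=\sum_t2^{-t}\mu_f^tc_f$ satisfies $\nu(W^f)/2+W^f=c_f+Q_fW^f$. Hence
$$J(f,x)=\tfrac12\nu(W^f)=\int s\,m(ds)+\int_{\{f=1\}}(1-s)\,m(ds).$$
So $\varrho^*=\int s\,m(ds)$. Action 1 is $\beta$-optimal at $s$ exactly when $s\ge\beta$, which gives $\ell=\omega_m$. ∎

**5. Proof of Theorem 2.7.** If the optimal action at the state $s$ changes at $\beta=s$, the value at $s$ contains the term $(s-\beta)^+$. Superpositions of these terms generate every smooth function of $\beta$, up to an affine one. A small perturbation of the transition density can therefore add a prescribed function of $\beta$ to the value of an action. If the added functions have minimum zero over the actions, the optimal value keeps its form, and the model can be solved exactly.

LEMMA 5.1. *Let $F(\beta,x,a)$ be smooth on $[-1,1]^2\times A$, with $\min_aF(\beta,x,a)=0$ for all $x$ and all $\beta\in(0,1)$. For every sufficiently small $\theta>0$ there is a smooth model with action set $A\cup\{*\}$ in which*
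$$D_\beta(x,a)=\theta^2F(\beta,x,a)+\theta(x-\beta)^+\quad(a\in A),\qquad D_\beta(x,*)=\theta(\beta-x)^+. \tag{5.1}$$

Proof. Write $F(\beta,x,a)=F(0,x,a)+\beta G(\beta,x,a)$. Then $G$ is smooth. We suppress $(x,a)$ in $G$, and primes denote derivatives in its first variable.

Choose $e_0,e_1,e_2\in C^\infty$, with compact support in $(-1,0)$, such that
$$\int s^ne_i(s)\,ds=\delta_{in},\qquad i,n=0,1,2.$$
Here and below, integrals without limits are over $[-1,1]$. Define
$$k(s\mid x,a):=-G''(s)+\sum_{i=0}^2b_i(x,a)e_i(s),$$
where the coefficients $b_i$ are determined by
$$\int k\,ds=0,\qquad\int sk\,ds=\theta[G(1)-G'(1)],\qquad\int s^2k\,ds=G'(1). \tag{5.2}$$
The function $k$ is smooth and is bounded uniformly in $\theta\in(0,1]$. The model is
$$\begin{aligned}
p(s\mid x,a)&:=\tfrac12+\theta x^2e_1(s)+\theta k(s\mid x,a), & c(x,a)&:=2+x+\theta^2F(0,x,a),\\
p(s\mid x,*)&:=\tfrac12+\theta(x^2+1)e_1(s), & c(x,*)&:=2+(1-\theta)x .
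\end{aligned}$$
Each $p(\cdot\mid x,a)$ integrates to 1, and $p$ and $c$ are positive for small $\theta$.

For $\beta\in(0,1)$ put
$$w_\beta(s):=s+\theta\beta s^2,\qquad u_\beta(s):=w_\beta(s)-\theta(s-\beta)^+ .$$
Since $(s-\beta)^+$ vanishes on the supports of the $e_i$, we have $\int e_1u_\beta\,ds=\int e_1w_\beta\,ds=1$. By (5.2),
$$\int kw_\beta\,ds=\theta[G(1)+G'(1)(\beta-1)]. \tag{5.3}$$
Integration by parts gives
$$-\int k(s)(s-\beta)^+ds=\int_\beta^1G''(s)(s-\beta)\,ds=G(\beta)-G(1)-G'(1)(\beta-1).$$
Together these yield $\int ku_\beta\,ds=\theta G(\beta)$. With $\lambda:=2+\frac\beta2\int u_\beta\,ds$, we obtain
$$\begin{aligned}
c(x,a)+\beta Qu_\beta(x,a)&=\lambda+w_\beta(x)+\theta^2F(\beta,x,a),\\
c(x,*)+\beta Qu_\beta(x,*)&=\lambda+w_\beta(x)+\theta(\beta-x).
\end{aligned} \tag{5.4}$$
Because $\min_aF=0$, the minimum of the right-hand sides is $\lambda+u_\beta(x)$. So $u_\beta+\lambda/(1-\beta)$ is a bounded solution of the discounted optimality equation, and it must equal $V_\beta$. Subtracting $\lambda+u_\beta(x)$ from (5.4) gives (5.1). ∎

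*Proof of Theorem 2.7.* (a) The complement of $\Gamma$ in $(0,1)\times[-1,1]\times A$ is a countable union of sets $O_n\times B_n$, where $O_n\subset(0,1)\times[-1,1]$ is a relatively open rectangle and $B_n\subset A$ is open. Take $\psi_n\in C^\infty([-1,1]^2)$ that is nonnegative and is positive exactly on $O_n$. Take a continuous $\zeta_n:A\to[0,1]$ that is positive exactly on $B_n$. Then
$$F(\beta,x,a):=\sum_n2^{-n}\,\frac{\psi_n(\beta,x)\,\zeta_n(a)}{1+\|\psi_n\|_{C^n}}$$
is smooth and nonnegative, and for $0<\beta<1$ it vanishes exactly on $\Gamma$. The sections of $\Gamma$ are nonempty, so Lemma 5.1 applies. The assertion follows from (5.1).

(b) Choose smooth $\chi_1,\chi_2:[-1,1]\to[0,1]$ such that

- $\chi_1=1$ on $[-1,-1/2]$ and $\chi_1=0$ on $[-1/3,1]$;
- $\chi_2=0$ on $[-1,-1/3]$ and $\chi_2=1$ on $[0,1]$.

Apply Lemma 5.1 to $\chi_1(x)F$. Replace the cost and density of action 1 by the convex combination of those of actions 1 and $*$, with weights $1-\chi_2(x)$ and $\chi_2(x)$. Then delete $*$.

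The expressions in (5.1) are replaced by the same convex combinations, so they remain nonnegative. Their minimum over the two actions is still zero. For $x\le-1/3$ this holds because $\min_aF=0$. For $-1/3\le x\le0$, action 0 gives zero. For $x\ge0$, the two expressions are $\theta(x-\beta)^+$ and $\theta(\beta-x)^+$.

Hence $V_\beta$ is unchanged, and $D_\beta=\theta^2F$ for $x\le-1/2$. ∎

**6. Proof of Theorem 2.8.** We show that the optimization can be restricted, for all $\beta$ at once, to a finite-dimensional family of policies. Subanalytic geometry then applies, as it does to the finite-state games of [4].

Choose $\gamma\in(0,1)$ with $r:=p-\gamma/2\ge0$. Choose open rectangles $\Omega,\Omega'\subset\mathbb C$, with $X\subset\Omega$ and $\overline\Omega\subset\Omega'$, such that $c$ and $r$ are bounded and holomorphic on $\Omega'$ and $\Omega'\times\Omega'$. Write $|u|_S:=\sup_S|u|$.

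For a nonempty $B\subset A$, let $W^B_\beta$ solve (2.2) with the minimum restricted to $B$. The operator in that equation is a contraction of modulus at most $1-\gamma$. For *every* $a\in A$ define
$$U_\beta^B(z,a):=c(z,a)+\beta\int_Xr(s\mid z,a)W_\beta^B(s)\,ds,\qquad z\in\Omega'.$$
Define $W^f_\beta$ and $U^f_\beta$ in the same way, using the action $f(x)$ in place of the minimum. Then $U^A_\beta\le U^f_\beta$ on $X\times A$, and $A_\beta(x)$ is the set of minimizers of $U^A_\beta(x,\cdot)$.

Call $f$ an *$n$-step policy* if there are points $-1=t_0\le t_1\le\dots\le t_n=1$ and actions $a_1,\dots,a_n$ such that $f=a_i$ on $(t_{i-1},t_i)$. Let $Z$ be the compact polyhedron of the parameters $\lambda=(\beta,t_1,\dots,t_{n-1})$, with $0\le\beta\le1$.

LEMMA 6.1. *Fix $n$.*

(a) *For fixed $a_1,\dots,a_n$ and $a$, the function $U_\beta^f(z,a)$ is holomorphic in $(\lambda,z)$ in a neighbourhood of $Z\times\overline\Omega$.*

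(b) *There is a constant $C_n$ such that every difference $\Phi=U^f_\beta(\cdot,a)-U^f_\beta(\cdot,b)$, with $f$ an $n$-step policy, satisfies $|\Phi|_\Omega\le C_n|\Phi|_X$.*

Proof. (a) Consider the Banach space of $A$-tuples of bounded holomorphic functions on $\Omega'$. In this space $U^f_\beta$ solves $U=c+L_\lambda U$, where
$$L_\lambda U(z,a):=\beta\sum_{i=1}^n\int_{t_{i-1}}^{t_i}r(s\mid z,a)\,U(s,a_i)\,ds .$$
The operator $L_\lambda$ depends holomorphically on $\lambda\in\mathbb C\times(\Omega')^{n-1}$. For $\lambda\in Z$ we have
$$|L_\lambda U|_{X\times A}\le(1-\gamma)|U|_{X\times A},\qquad|L_\lambda U|_{\Omega'\times A}\le C|U|_{X\times A}.$$
Hence $\|L_\lambda^k\|\le C(1-\gamma)^{k-1}$. So $I-L_\lambda$ is invertible on $Z$, and its inverse is holomorphic in a neighbourhood of $Z$.

(b) There are finitely many choices of $a_1,\dots,a_n,a,b$, so we may fix one and write $\Phi=\Phi_\lambda$. By Proposition 8.1(a), the bounded set
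$$E:=\{(\lambda,\ |\Phi_\lambda|_X/|\Phi_\lambda|_\Omega):\lambda\in Z,\ \Phi_\lambda\not\equiv0\}$$
is globally subanalytic.

If (b) fails, the closure of $E$ contains a point $(\lambda_0,0)$. Proposition 8.1(c) then gives an analytic arc $\lambda(s)$ along which the ratio tends to 0 as $s\downarrow0$. By (a), there is an integer $k\ge0$ such that
$$\Phi_{\lambda(s)}=s^k\Psi+O(s^{k+1})$$
uniformly on $\overline\Omega$, with $\Psi$ holomorphic and not identically zero. So the ratio tends to $|\Psi|_X/|\Psi|_\Omega$. This number is positive by the identity theorem, a contradiction. ∎

LEMMA 6.2. *For each nonempty $B\subset A$ there is an integer $n$ with the following property. For every $\beta\in(0,1)$, some $n$-step policy $f$ satisfies $U^f_\beta=U^B_\beta$.*

Proof. We use induction on the size of $B$. The case of one action is clear. Let $a\ne b$ belong to $B$, put $B':=B\setminus\{b\}$, and set
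$$\Phi:=U_\beta^B(\cdot,a)-U_\beta^B(\cdot,b),\qquad\widetilde\Phi:=U_\beta^{B'}(\cdot,a)-U_\beta^{B'}(\cdot,b).$$
The constants below do not depend on $\beta$.

Since $a\in B'$, deleting $b$ raises the minimum of $U^B_\beta(x,\cdot)$ over $B$ by at most $|\Phi|_X$. So $W^B_\beta$ satisfies the fixed point equation of $W^{B'}_\beta$ up to an error of at most $|\Phi|_X$. By contraction,
$$|W_\beta^B-W_\beta^{B'}|_X\le|\Phi|_X/\gamma,\qquad\text{and hence}\qquad|\Phi-\widetilde\Phi|_\Omega\le C|\Phi|_X .$$
The induction hypothesis and Lemma 6.1(b) give $|\widetilde\Phi|_\Omega\le C'|\widetilde\Phi|_X$. Therefore
$$|\Phi|_\Omega\le[C+C'(1+C)]\,|\Phi|_X .$$

It follows that the functions $\Phi/|\Phi|_X$, for those $\beta$ with $\Phi\not\equiv0$, form a normal family on $\Omega$ that does not have 0 as a limit point. By Hurwitz's theorem, the number of their zeros in $X$ is bounded.

Apply this to all pairs $a,b\in B$. The zeros cut $X$ into a bounded number of intervals, on each of which every difference has a constant sign or vanishes identically. On each interval, select an action that minimizes $U^B_\beta$ over $B$. For the resulting step policy $f$, the function $U^B_\beta$ solves $U=c+L_\lambda U$. So it equals $U^f_\beta$. ∎

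To finish the proof of Theorem 2.8, take $n$ from Lemma 6.2 with $B=A$. Then $U^A_\beta(x,a)$ is the minimum of $U^f_\beta(x,a)$ over all $n$-step policies. By Lemma 6.1(a) and Proposition 8.1(a), it is a globally subanalytic function of $(\beta,x)$. So each of the finitely many sets $\{(\beta,x):A_\beta(x)=B\}$ is globally subanalytic, and Proposition 8.1(b) gives the theorem. ∎

**7. Corollaries and concluding remarks.** By Tikhonov's theorem, any family $\{f_\beta\}$ of stationary policies has cluster points, as $\beta\uparrow1$, in the topology of pointwise convergence. On a denumerable state space these are again policies. On a Borel space it can happen that none of them is.

COROLLARY 7.1. *There is a smooth model with three actions such that, for every choice of $\beta$-optimal policies $f_\beta\in\Delta_0$:*

(a) *no pointwise cluster point of $\{f_\beta\}$ as $\beta\uparrow1$ has a Lebesgue measurable restriction to any set of positive measure;*

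(b) *for every sequence $\beta_n\uparrow1$, the sequence $f_{\beta_n}(x)$ diverges for almost every $x$.*

*There is also a smooth model with two actions in which both statements hold on $[-1,-1/2]$.*

Proof. We adapt Sierpiński's argument [19] on limits of binary digits along an ultrafilter. Put $t:=1/(1-\beta)$ and $n:=\lfloor t\rfloor$, and define the continuous function
$$S(\beta,x):=(n+1-t)\cos(3^n\pi x)+(t-n)\cos(3^{n+1}\pi x).$$
It satisfies
$$S(\beta,x+3^{-k})=-S(\beta,x),\qquad 1\le k\le n. \tag{7.1}$$
Apply Theorem 2.7(a) with $A=\{0,1\}$ and $\Gamma:=\{(\beta,x,a):(-1)^aS(\beta,x)\ge0\}$.

(a) A cluster point $f$ is the pointwise limit of $f_\beta$ along an ultrafilter $\mathcal U$ on $(0,1)$ that converges to 1. For $x<1$ we have $f(x)\in\{0,1\}$.

Let $E$ be the set of $x$ for which $\{\beta:S(\beta,x)=0\}\in\mathcal U$. For fixed $\beta$, the function $S$ is a nonzero trigonometric polynomial of degree at most 3 in $3^n\pi x$. So its zeros lie in at most six classes modulo the rationals. Any seven points of $E$ are zeros for a common $\beta$, so two of them differ by a rational. Hence $E$ is countable.

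By (7.1),
$$f(x+3^{-k})=1-f(x)\qquad\text{if }x\notin E,\ k\ge1\text{ and }x+3^{-k}<1. \tag{7.2}$$
If (a) failed, $f$ would be constant on a measurable set $B\subset(-1,1)\setminus E$ of positive measure. By continuity of translation in $L^1$, the set $B\cap(B-3^{-k})$ is nonempty for large $k$. This contradicts (7.2).

(b) The set where $f_{\beta_n}$ converges is Borel. On this set every cluster point of the sequence equals the limit, which is Borel measurable. By (a), the set is null.

For two actions, use Theorem 2.7(b) and the same argument. ∎

In Veinott's terminology [21], a policy $f$ is *$n$-discount optimal* if
$$\limsup_{\beta\uparrow1}\,(1-\beta)^{-n}[V_\beta(f,x)-V_\beta(\delta,x)]\le0$$
for all $x$ and all policies $\delta$. By Theorem 2.4(c), limit policies are 0-discount optimal. The order cannot be raised, even if the discount optimal policies converge.

COROLLARY 7.2. *There is a smooth model with action set $\{0,1,*\}$ and the following properties.*

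(a) *Every choice of $\beta$-optimal stationary policies converges pointwise, as $\beta\uparrow1$, to the same policy $f^*$.*

(b) *For $\beta>1/2$, action 0 is not $\beta$-optimal at any state.*

(c) *Nevertheless, the policy $f^0\equiv0$ satisfies, for some $\theta>0$,*
$$V_\beta(f^*,x)-V_\beta(f^0,x)=\theta^2(1-\beta)\qquad\forall\beta\in(0,1),\ x<1 .$$
*In particular, $f^*$ is not 1-discount optimal.*

Proof. In Lemma 5.1 take $F\ge0$ independent of $x$, such that $F(\beta,0)>0$ exactly for $1/2<\beta<1$, $F(\beta,1)>0$ exactly for $\beta<1/2$, and $F(0,1)=1$. Then (5.1) gives (a) and (b), with $f^*(x)=1$ for $x<1$ and $f^*(1)=*$.

For both $a=0,1$, the function $F(\cdot,a)$ and its derivative vanish at $\beta=1$. Hence $G(1)=-F(0,a)$ and $G'(1)=F(0,a)$. With $\lambda':=2+\frac\beta2\int w_\beta\,ds$, formula (5.3) gives
$$c(x,a)+\beta Qw_\beta(x,a)=\lambda'+w_\beta(x)+\theta^2F(0,a)\varepsilon^2 .$$
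So the constant policy $f^a\equiv a$ has discounted cost $w_\beta+\lambda'/\varepsilon+\theta^2F(0,a)\varepsilon$. From an initial state $x<1$, the state 1 is almost surely never visited, so $f^*$ and $f^1$ have the same cost. Since $F(0,0)=0$ and $F(0,1)=1$, part (c) follows. ∎

These examples do not rely on slow mixing. As $\theta\downarrow0$, their transition densities tend to the uniform density together with all derivatives, so the controlled process is an arbitrarily small perturbation of an i.i.d. sequence.

The proof of Theorem 2.8 counts zeros of functions of one variable. We do not know whether that theorem remains true for analytic models in dimension two or more.

**8. Appendix.** A subset of $\mathbb R^n$ is *globally subanalytic* if it is definable in the real field with restricted analytic functions. A function is globally subanalytic if its graph is. We use the following standard facts [1, 7].

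PROPOSITION 8.1. (a) *The globally subanalytic sets include the semialgebraic sets, and the graphs over compact polyhedra of functions that are real-analytic in a neighbourhood of the polyhedron. The class is closed under finite unions, complements, products and projections. In particular, finite-valued suprema and infima of globally subanalytic families are globally subanalytic.*

(b) *If $E\subset\mathbb R\times\mathbb R^n$ is globally subanalytic, there is an integer $N$ such that every section $\{\beta:(\beta,x)\in E\}$ is a union of at most $N$ points and intervals.*

(c) *If $E\subset\mathbb R^n$ is globally subanalytic and $e\in\overline E$, there is a real-analytic map $\eta:(-1,1)\to\mathbb R^n$ with $\eta(0)=e$ and $\eta(s)\in E$ for $s>0$.*

## References

[1] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS 67 (1988), 5–42.

[2] D. Blackwell, *Discrete dynamic programming*, Ann. Math. Statist. 33 (1962), 719–726.

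[3] M. Boldrin and L. Montrucchio, *On the indeterminacy of capital accumulation paths*, J. Econom. Theory 40 (1986), 26–39.

[4] J. Bolte, S. Gaubert and G. Vigeral, *Definable zero-sum stochastic games*, Math. Oper. Res. 40 (2015), 171–191.

[5] V. Boone, *When do discounted-optimal policies also optimize the gain?*, arXiv:2304.08048 (2023).

[6] R. Cavazos-Cadena and J. B. Lasserre, *Strong 1-optimal stationary policies in denumerable Markov decision processes*, Systems Control Lett. 11 (1988), 65–71.

[7] L. van den Dries, *A generalization of the Tarski–Seidenberg theorem, and some nondefinability results*, Bull. Amer. Math. Soc. 15 (1986), 189–193.

[8] E. A. Feinberg, P. O. Kasyanov and N. V. Zadoianchuk, *Average cost Markov decision processes with weakly continuous transition probabilities*, Math. Oper. Res. 37 (2012), 591–607.

[9] E. Gordienko and O. Hernández-Lerma, *Average cost Markov control processes with weighted norms: existence of canonical policies*, Appl. Math. (Warsaw) 23 (1995), 199–218.

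[10] O. Hernández-Lerma and J. B. Lasserre, *Further Topics on Discrete-Time Markov Control Processes*, Springer, New York, 1999.

[11] N. Hilgert and O. Hernández-Lerma, *Bias optimality versus strong 0-discount optimality in Markov control processes with unbounded costs*, Acta Appl. Math. 77 (2003), 215–235.

[12] A. Hordijk and F. Spieksma, *Are limits of α-discounted optimal policies Blackwell optimal? A counterexample*, Systems Control Lett. 13 (1989), 31–41.

[13] N. V. Kartashov, *Inequalities in theorems of ergodicity and stability of Markov chains with common phase space. I*, Theory Probab. Appl. 30 (1985), 247–259.

[14] E. Lehrer, E. Solan and O. N. Solan, *The value functions of Markov decision processes*, Oper. Res. Lett. 44 (2016), 587–591.

[15] A. S. Nowak, *A note on strong 1-optimal policies in Markov decision chains with unbounded costs*, Math. Methods Oper. Res. 49 (1999), 475–482.

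[16] S. M. Ross, *Arbitrary state Markovian decision processes*, Ann. Math. Statist. 39 (1968), 2118–2122.

[17] M. Schäl, *Average optimality in dynamic programming with general state space*, Math. Oper. Res. 18 (1993), 163–172.

[18] L. I. Sennott, *Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs*, Oper. Res. 37 (1989), 626–633.

[19] W. Sierpiński, *Fonctions additives non complètement additives et fonctions non mesurables*, Fund. Math. 30 (1938), 96–99.

[20] O. Vega-Amaya, *The average cost optimality equation: a fixed point approach*, Bol. Soc. Mat. Mexicana 9 (2003), 185–195.

[21] A. F. Veinott, Jr., *Discrete dynamic programming with sensitive discount optimality criteria*, Ann. Math. Statist. 40 (1969), 1635–1660.
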